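# MARGINAL IDENTIFIABILITY BY DELETING ONE COORDINATE AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Marginal Optimal Transport states that, on a chordal graph, the marginals of the missingness patterns determine a locally Markov law with compact convex support. Its proof quotes the junction-tree formula, whose classical derivation passes through the global Markov property and graph separation. We give a self-contained proof that needs neither. The key step is that integrating out a simplicial coordinate preserves the local Markov property itself. This takes only Fubini's theorem and the connectedness of a convex set in the plane. The argument proves the full theorem and shows that density bounds are unnecessary. An example shows that convexity cannot simply be omitted.

## 1 INTRODUCTION

Optimal transport is used to impute missing values by comparing distributions (Muzellec et al., 2020). Marginal Optimal Transport (MOT; Anonymous, 2027) makes one such comparison for each set of jointly observed coordinates. Theorem 1 of that paper justifies the method: under a chordal Markov assumption, the loss vanishes only at the true joint law.

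The proof given there is brief because it quotes the junction-tree formula, which expresses the joint density through its clique marginals and so contains the whole difficulty. Deriving that formula in the usual way from the stated hypotheses meets three obstacles: (1) only the local Markov property is assumed, whereas the derivation uses the global one; (2) the support is convex but need not be a product, so the usual results for everywhere positive densities do not apply directly; (3) the global property must be carried from the joint law to its marginals through separation arguments in the graph.

We handle these as follows. (1) We keep the local property throughout. If the neighbours of a vertex $v$ form a clique and $u$ is one of them, the Markov conditions at $u$ and at $v$ constrain the same conditional density. One removes $x_u$ from it, and the other removes $x_v$. (2) Convexity then removes both at once, by an argument in two real variables. (3) Integrating out $x_v$ leaves the same hypothesis on a smaller graph, so separation is never needed.

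## 2 RELATED WORK

### 2.1 Decomposable Models

That clique marginals determine a globally Markov law on a chordal graph is classical (Dawid & Lauritzen, 1993; Lauritzen, 1996). Lauritzen & Zwiernik (2026) give an entropy proof for density operators, also from the global property. The simplest earlier route we know to the MOT theorem combines the classical result with the theorem of Pearl & Paz (1987), which derives the global property from the local one using the intersection property of conditional independence. On product supports one can instead use the Möbius-inversion proof of the Hammersley–Clifford theorem (Grimmett, 1973). Section 4 discusses both routes.

### 2.2 Vertex Elimination

Elimination of simplicial vertices is a standard device (Rose, 1970). The closest precedents for our Lemma 2 are the collapsibility theorems of Asmussen & Edwards (1983) and Frydenberg (1990). Related marginalisation results start from a factorised density (Bruynooghe & Wynn, 2011) or from the global property with full support (Spantini et al., 2018). The conclusion of Lemma 2 also follows from the classical route. Our contribution is its direct proof from two local conditions, which allows it to replace that route.

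### 2.3 The Intersection Property

Dawid (1980) and San Martín et al. (2005) give measure-theoretic conditions for the intersection property. Peters (2015) proves it for continuous densities with path-connected conditional supports by chaining overlapping balls. Our Lemma 1 is the same chaining idea in the plane, for measurable functions. Without a support condition, the local and global properties can differ even on chordal graphs (Matúš, 1992), and Proposition 1 adapts the standard discrete example.

## 3 IDENTIFIABILITY BY DELETION

Write $[d]=\{1,\dots,d\}$. The true law $P^*$ and the model laws $P_\theta$ live on $\mathcal X\subset\mathbb R^d$. The observed patterns $\Lambda_1,\dots,\Lambda_K\subseteq[d]$ have probabilities $\pi_1,\dots,\pi_K>0$. A set used as a subscript denotes a projection or a marginal. Densities are taken with respect to Lebesgue measure.

### 3.1 Marginal Wasserstein Loss

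Fix an exponent $\rho>0$. On each $\mathcal X_{\Lambda_k}$, let $c_k(x,y)\ge0$ be a continuous cost that vanishes exactly when $x=y$. This includes the continuous metric-inducing costs of the MOT theorem.

**Definition 1 (Marginal Wasserstein Loss; Anonymous, 2027).** With $\Gamma$ denoting the set of couplings,

$$\mathrm{MW}(\theta)=\sum_{k=1}^K\pi_k\inf_{\gamma\in\Gamma(P_{\theta;\Lambda_k},\,P^*_{\Lambda_k})}\int c_k^{\rho}\,d\gamma. \tag{1}$$

The MOT paper also assumes that values are missing completely at random. This makes $P^*_{\Lambda_k}$ the law of the data seen under pattern $\Lambda_k$, and it has no further role.

### 3.2 Identifiability

The following assumptions and theorem restate those of Anonymous (2027).

**Assumption 1 (Covering and Positivity).** The patterns cover $[d]$, and $\mathcal X$ is compact and convex. On $\mathcal X$, the densities of $P^*$ and of every $P_\theta$ lie between two positive constants.

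**Assumption 2 (Chordal Markov Regularity).** The patterns are the maximal cliques of a chordal graph $G$ on $[d]$, listed in running-intersection order: for $k\ge2$, the set $\Lambda_k\cap(\Lambda_1\cup\dots\cup\Lambda_{k-1})$ lies in a single earlier pattern. The laws $P^*$ and $P_\theta$ are *locally Markov* for $G$, meaning that each coordinate is conditionally independent of its non-neighbours given its neighbours.

**Theorem 1 (Marginal Identifiability).** *Under Assumptions 1 and 2, every $\theta$ satisfies*

$$\mathrm{MW}(\theta)=0\iff P_{\theta;\Lambda_k}=P^*_{\Lambda_k}\ \text{ for all }k\iff P_\theta=P^*. \tag{2}$$

Appendix B contains the complete proof, which uses none of the results cited in Section 2.

Say that a density has *convex support* if, up to null sets, it is positive on an open convex set and zero elsewhere.

**Corollary 1 (Arbitrary Convex Supports).** *Let $G$ be as in Assumption 2. Two densities with convex support that are locally Markov for $G$ and have the same pattern marginals agree almost everywhere. No density bounds, compactness or common support need be assumed.*

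### 3.3 Deleting a Coordinate

A function is *free of* certain variables on a set $U$ if it agrees almost everywhere on $U$ with a Borel function of the remaining variables. A vertex is *simplicial* if its neighbours are pairwise adjacent.

**Lemma 1 (Two Free Variables).** *A nonnegative Borel function on an open convex set that is free of $x_u$, and also free of $x_v$, is free of the pair $(x_u,x_v)$.*

**Lemma 2 (Simplicial Deletion).** *Let $p$ be a density with convex support that is locally Markov for a graph $H$, and let $v$ be simplicial in $H$. Then $\int p\,dx_v$ has convex support and is locally Markov for $H-v$.*

### 3.4 Degeneracy Without Convexity

**Proposition 1 (Convexity Cannot Be Omitted).** *Theorem 1 becomes false if the word "convex" is removed from Assumption 1.*

The original proof never invokes convexity. Proposition 1 shows that the formula it quotes does not follow from the local Markov property, compactness and density bounds alone. Every complete proof therefore needs a step that uses the shape of the support, as Lemma 1 does.

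## 4 COMPARISON

Table 1 compares the two proofs when all their steps are written out.

| Step | Classical route | Present proof |
|---|---|---|
| Use of convexity | Intersection property for blocks of variables | Two scalar variables (Lemma 1) |
| Local to pairwise to global property | Pearl–Paz induction over separating sets | Not needed |
| Graph theory | Running intersections separate the graph | Order of first appearance |
| Passage to a marginal | Compare separation in a subgraph with separation in $G$ | Cancel a factor and integrate (Lemma 2) |
| Recovery of the density | Second induction, over cliques | The only induction |

Table 1: Ingredients of a complete proof of Theorem 1.

The Möbius-inversion route does not reach the full theorem. It evaluates $\log p$ after replacing arbitrary coordinates by those of a fixed point $x^*$. The uniform law on $\{0\le x_1\le x_2\le x_3\le1\}$ satisfies both assumptions with patterns $\{1,2\}$ and $\{2,3\}$. Yet for every $x^*$, the point $(x_1,x_2^*,x_3)$ falls outside the support with positive probability.

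## 5 CONCLUSION

On a convex support, the local Markov property survives the deletion of a simplicial coordinate. Repeating the deletion recovers the joint density from the pattern marginals and proves the MOT identifiability theorem under its original hypotheses. The finite-sample claims of the MOT paper are separate and are not examined here.

## REPRODUCIBILITY STATEMENT

All arguments appear in Appendices A and B. No computation is involved.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## A PRELIMINARY

Identities between functions hold almost everywhere. Factors are Borel with values in $[0,\infty]$, and $0\cdot\infty=0$. We abbreviate $A\setminus\{u\}$ to $A-u$. For a density $p$ on $\mathbb R^V$ and $A\subseteq V$, put $p_A=\int p\,dx_{V\setminus A}$, so that $p_\emptyset=1$. By Fubini's theorem, $p_A$ is finite almost everywhere, and $p$ vanishes almost everywhere on $\{p_A=0\}$. A ratio with denominator zero is read as zero.

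If $p$ has convex support $\Omega$, then $p_A$ has convex support $\Omega_A$. Indeed, this projection is open and convex, and the fibre of $\Omega$ over each of its points is open and nonempty. Under Assumption 1, all the densities have convex support $\operatorname{int}\mathcal X$, because the boundary of a convex set is null.

For a graph on $V$, let $N_u$ consist of $u$ and its neighbours. Written in densities, the local Markov condition at $u$ is

$$p\;p_{N_u-u}=p_{N_u}\;p_{V-u}. \tag{3}$$

As usual, this is equivalent to the existence of factors with

$$p=a_u(x_{N_u})\,b_u(x_{V-u}). \tag{4}$$

To obtain (4), divide (3) by $p_{N_u-u}$. Conversely, given (4), put $\alpha=\int a_u\,dx_u$ and $\beta=\int b_u\,dx_{V\setminus N_u}$. Then $p_{V-u}=\alpha b_u$, $p_{N_u}=a_u\beta$ and $p_{N_u-u}=\alpha\beta$, which give (3).

## B PROOFS

### B.1 Proof of Theorem 1 (Marginal Identifiability)

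*Proof.* We (i) identify the zeros of the loss, (ii) order the coordinates, and (iii) delete them one at a time using Lemma 2.

**(i) Zeros of the loss.** If the pattern marginals agree, the diagonal couplings give $\mathrm{MW}(\theta)=0$. Conversely, if $\mathrm{MW}(\theta)=0$, every infimum in (1) is zero. Let $\varphi$ be continuous on $\mathcal X_{\Lambda_k}$ and let $\varepsilon>0$. The cost is bounded away from zero on the compact set where $|\varphi(x)-\varphi(y)|\ge\varepsilon$. Hence, for some finite $L$ and all $x,y$,

$$|\varphi(x)-\varphi(y)|\le\varepsilon+L\,c_k(x,y)^\rho .$$

Integrating against couplings whose cost tends to zero shows that the means of $\varphi$ under the two marginals differ by at most $\varepsilon$. Since $\varphi$ and $\varepsilon$ are arbitrary, the marginals agree.

**(ii) Order of first appearance.** Number the coordinates in the order in which they first appear in $\Lambda_1,\dots,\Lambda_K$, breaking ties arbitrarily. Let $C_m$ consist of $m$ and its neighbours smaller than $m$. We claim that if $m$ first appears in $\Lambda_k$, then $C_m\subseteq\Lambda_k$.

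For a neighbour $u<m$, let $\Lambda_l$ be the first pattern containing the edge $\{u,m\}$, so that $l\ge k$. If $l>k$, both vertices appear before $\Lambda_l$. Running intersection then puts them together in an earlier pattern, a contradiction. Thus $l=k$, which proves the claim. In particular, $m$ is simplicial in the subgraph $G_m$ induced on $[m]$.

**(iii) Deletion.** Let $p$ be any density with convex support that is locally Markov for $G$. Applying Lemma 2 to the vertices $d,d-1,\dots,2$ in turn shows that each $p_{[m]}$ is locally Markov for $G_m$. Its condition (3) at the vertex $m$ gives $p_{[m]}=p_{[m-1]}\,p_{C_m}/p_{C_m-m}$. Therefore

$$p=\prod_{m=1}^d\frac{p_{C_m}}{p_{C_m-m}}.$$

By (ii), every factor is determined by a pattern marginal. Equal pattern marginals thus force $P_\theta=P^*$, and the converse is trivial. □

*Remark.* Steps (ii) and (iii) use only the hypotheses of Corollary 1, so they prove it as well.

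### B.2 Proof of Lemma 1 (Two Free Variables)

*Proof.* Call the function $r$ and the set $U$, and write $x=(s,t,z)$ with $s=x_u$ and $t=x_v$. By hypothesis, $r=f(s,z)=g(t,z)$ almost everywhere on $U$. For almost every $z$, these identities hold almost everywhere on the planar slice $U_z$, which is open and convex. Fix such a $z$.

On an open rectangle $I\times J\subseteq U_z$, Fubini's theorem gives $t_0\in J$ with $f(s,z)=g(t_0,z)$ for almost every $s\in I$. So $r(\cdot,\cdot,z)$ is almost everywhere constant on the rectangle. Open rectangles that meet overlap in positive area and hence have the same constant. Since $U_z$ is connected and is a countable union of such rectangles, $r(\cdot,\cdot,z)$ equals a single constant $h(z)$ almost everywhere on $U_z$.

To make $h$ Borel, define it for every $z$ as the average of $r(\cdot,\cdot,z)$ over $U_z$ under the standard Gaussian measure. Then $r=h(z)$ almost everywhere on $U$, again by Fubini's theorem. □

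### B.3 Proof of Lemma 2 (Simplicial Deletion)

*Proof.* Let $V$ be the vertex set of $H$ and $\Omega$ the convex support of $p$. By Appendix A, $p_{V-v}$ has convex support. Fix $u\ne v$, and put $N=N_u$ and $R=V\setminus N$. We verify (4) at $u$ for $p_{V-v}$ and the graph $H-v$.

**(i) The vertices are not adjacent.** The factor $a_u$ does not involve $x_v$, so $p_{V-v}=a_u\int b_u\,dx_v$ has the required form.

**(ii) The vertices are adjacent.** Since $v$ is simplicial, $N_v\subseteq N$. For both $w=u$ and $w=v$, the factor $a_w$ in (4) therefore does not involve $x_R$, and $p_N=a_w\int b_w\,dx_R$. On the open convex set $U=\Omega_N\times\mathbb R^R$ we have $0<p_N<\infty$ almost everywhere, so $a_w$ cancels:

$$\frac{b_u}{\int b_u\,dx_R}=\frac{p}{p_N}=\frac{b_v}{\int b_v\,dx_R}\qquad\text{on }U.$$

The left side is free of $x_u$, and the right side is free of $x_v$. By Lemma 1, $p=p_N\,h(x_{V-u-v})$ on $U$ for some Borel $h$. This identity also holds off $U$, where $p$ and $p_N$ vanish. Integrating in $x_v$ gives

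$$p_{V-v}=p_{N-v}\;h(x_{V-u-v}),$$

which is (4) at $u$ for $H-v$. □

### B.4 Proof of Proposition 1 (Convexity Cannot Be Omitted)

*Proof.* Take $d=4$ with patterns $\{1,2\}$ and $\{3,4\}$, and let $\sigma_j$ be the sign of $x_j$. The compact set

$$\mathcal X=\{x:\ 1\le|x_j|\le2\text{ for all }j,\ \ \sigma_1=\sigma_2,\ \ \sigma_3=\sigma_4\}$$

is a union of four unit cubes. For $|\theta|\le\frac12$, the densities $p_\theta=\frac14(1+\theta\sigma_1\sigma_3)\mathbf 1_{\mathcal X}$ are distinct and lie between $\frac18$ and $\frac38$ on $\mathcal X$.

Replacing $\sigma_1$ by $\sigma_2$ in the factor $1+\theta\sigma_1\sigma_3$ writes $p_\theta$ as $\mathbf 1\{1\le|x_1|\le2,\ \sigma_1=\sigma_2\}$ times a function of $(x_2,x_3,x_4)$. This is (4) at vertex 1, and the other vertices are symmetric. For every $\theta$, each pattern marginal is uniform on the same two unit squares. With $P^*=P_0$, the loss therefore vanishes identically, although $P_\theta\ne P^*$ for $\theta\ne0$. □
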